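\documentclass[10pt, journal, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Worst-Case Throughput of Best-Fit Scheduling\\ for Jobs with Random Resource Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs whose sizes follow an unknown distribution arrive over time and are packed, without preemption, into servers with a single resource. For this system, Psychas and Ghaderi proved that the Best-Fit algorithm BF-J/S achieves $1/2$ of the maximum throughput, stated a guarantee of $2/3$ for a hybrid algorithm VQS-BF, and asked whether these bounds can be tightened. We answer the question for job sizes bounded away from zero, geometric service times, and light-tailed i.i.d.\ arrivals that leave a time slot empty with positive probability. The worst-case fraction is \textit{exactly} $1/2$ for both algorithms, so the $2/3$ guarantee of VQS-BF is false as stated. Our examples use Poisson arrivals for one server and batch arrivals for any number of servers. The loss comes from the handling of jobs that finish in the same slot. If such jobs are released one at a time, we prove that Best-Fit achieves \textit{at least} $9/13$ of the maximum throughput, for any number of servers. This exceeds the limit of $2/3$ for algorithms that round sizes up along a fixed finite partition. The bound $9/13$ also holds for ordinary Best-Fit in continuous time, with Poisson arrivals and i.i.d.\ exponential service times.
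\end{abstract}

\section{Introduction}

The resource manager of a computing cluster repeatedly decides which waiting jobs to place in the space that finished jobs leave behind. Requests take many different sizes, and their statistics are rarely known in advance. This makes greedy rules attractive. The standard one is \textit{Best-Fit}, which fills a gap with the largest waiting job that fits. It needs no job types and no estimate of the traffic, and the question is how much throughput this simplicity costs.

Psychas and Ghaderi~\cite{PG19} studied the question for general size distributions, and proposed three algorithms. The first, BF-J/S, is a version of Best-Fit for slotted time, and achieves at least $1/2$ of the maximum supportable workload $\rho^\star$. The second, VQS, divides the sizes into a fixed set of types and achieves $2/3$ of $\rho^\star$. They showed that rounding sizes up along a fixed finite partition cannot do better. The third, VQS-BF, lets Best-Fit use the space that VQS leaves idle, and is stated to retain the fraction $2/3$. In their simulations BF-J/S and VQS-BF support much higher loads than these bounds promise. They left open whether the two bounds can be raised or matched by examples~\cite[Section~VIII]{PG19}.

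We show that neither algorithm guarantees more than $1/2$. When \textit{one} job leaves a server and jobs of the same size are waiting, Best-Fit replaces it with a job at least as large. When \textit{two} jobs leave together, Best-Fit may replace both with a single, slightly larger job. Very small jobs then enter the remaining space. They use almost none of it, yet they keep a second large job out for a very long time. A rare coincidence can thus determine the long-run throughput.

This suggests releasing finished jobs one at a time, as happens automatically in continuous time. We prove that this change raises the guarantee of Best-Fit above that of VQS.

\subsection{Related Work}

The closest work is~\cite{PG19}. All statement numbers below refer to its arXiv version; we have not checked the later journal version~\cite{PG21}. Besides the guarantees above, it gives an example with deterministic service times in which BF-J/S and VQS-BF are unstable slightly above $\frac{9}{10}\rho^\star$. Maguluri, Srikant and Ying~\cite{MSY12} had shown earlier that Best-Fit is not throughput optimal. We know of no earlier guarantee above $1/2$ for non-preemptive Best-Fit under general size distributions.

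More is known for special distributions. Coffman and Stolyar~\cite{CS01} proved throughput optimality of Best-Fit for symmetric distributions, in a model where the server is empty at the start of each slot. With one server in continuous time, Best-Fit is the Most Servers First policy for multiserver jobs. Chen et al.~\cite{Quickswap} proved that this policy is throughput optimal when each job needs either one unit or the whole capacity.

Other algorithms reach full throughput by using more structure. They assume finitely many job types~\cite{MSY12,Ghaderi16,MSR}, or choose a discretization according to the load and the size distribution~\cite{YKG26}. Such algorithms are often combined with greedy backfilling, and~\cite{MSR} points out that its effect is hard to control without preemption. Our result on VQS-BF is a case where greedy filling destroys a throughput guarantee.

Our proofs borrow three ideas. Dual feasible functions are a standard source of lower bounds in bin packing~\cite{Lueker83,FS01}. Rounding sizes to quantiles is the linear grouping of~\cite{FL81}, also used in~\cite{PG19}. Disregarding short queues when computing a drift is a familiar principle for random walks in an orthant~\cite{FMM95}.

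\subsection{Main Contributions}

The following results hold in the model of Section~\ref{sec:model}. It has one resource, a positive minimum job size, geometric service times, and light-tailed arrivals that can leave a slot empty.

\begin{itemize}[leftmargin=6mm]
\item[\bf 1.] \textbf{Tightness for BF-J/S.} For every number of servers and every service rate, we construct traffic under which BF-J/S is unstable at a workload arbitrarily close to $\rho^\star/2$ (Theorem~\ref{thm:example}). The size distribution has a density. Arrivals are Poisson for one server, and come in batches for several servers.

\item[\bf 2.] \textbf{The Correct Guarantee for VQS-BF.} The same traffic makes VQS-BF unstable, with its parameter chosen as~\cite{PG19} prescribes. This refutes~\cite[Theorem~4]{PG19}. We prove that VQS-BF does achieve $1/2$ (Theorem~\ref{thm:half}), so its worst-case fraction is exactly $1/2$ as well. The guarantee of VQS is not affected.

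\item[\bf 3.] \textbf{Best-Fit Beyond $2/3$.} If finished jobs are released one at a time, Best-Fit achieves at least $9/13$ of $\rho^\star$ for every number of servers (Theorem~\ref{thm:seq}). The same holds for Best-Fit in continuous time, with Poisson arrivals and i.i.d.\ exponential service times. We do not claim that $9/13$ is tight.
\end{itemize}

\section{System Model and Definitions}\label{sec:model}

\subsubsection*{Cluster and Job Model}
There are $L$ servers of capacity one. Job sizes are i.i.d.\ copies of a random variable $R$ with distribution $F_R$ on $[u,1]$, for some $u>0$. A job stays in one server until it finishes. We write $\vol(C)$ for the total size of a collection $C$ of jobs. At most $n=L\lfloor 1/u\rfloor$ jobs are in service at any time.

\subsubsection*{Queueing Model}
Time is slotted and the system starts empty. The numbers of arrivals in the slots are i.i.d.\ copies of a random variable $A$ with mean $\lambda$. Throughout, we assume
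\begin{equation}\label{eq:regular}
\Pp(A=0)>0,\qquad \E e^{\theta A}<\infty\ \text{ for some }\theta>0 .
\end{equation}
In each slot, jobs arrive, the scheduler places some waiting jobs, and then each job in service finishes independently with probability $\mu\in(0,1)$. The state at time $t$ is the state just after scheduling in slot $t$. We write $Q(t)$ for the number of waiting jobs and $Z(t)$ for the number of jobs in the system.

\subsubsection*{Stability and Maximum Supportable Workload}
The system is \textit{stable} if $\limsup_t \E Q(t)<\infty$. The \textit{workload} is $\rho=\lambda/\mu$, and $\rho^\star$ is the supremum of the workloads at which some policy is stable, given $F_R$ and $L$. An algorithm \textit{guarantees the fraction} $r$ if it is stable for every $F_R$ and every arrival law as above with $\rho<r\rho^\star$.

We use the following lower bound on $\rho^\star$ from~\cite[Section~III]{PG19}. Round the sizes up to finitely many values. If the vector of workloads of these values is at most $\beta L$ times a convex combination of configurations that fit in one server, then $\rho\le\beta\rho^\star$. Upper bounds on $\rho^\star$ come from the next definition.

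\begin{definition}[Dual feasible function]
A nondecreasing function $w:[0,1]\to[0,1]$ is \emph{dual feasible} if $\sum_i w(x_i)\le 1$ whenever $\sum_i x_i\le 1$.
\end{definition}

For such a function, the total $w$-weight in the system is at most $Z(t)$, and its drift is at least $\mu(\rho\,\E w(R)-L)$ in every state. Hence
\begin{equation}\label{eq:dff}
\rho^\star\,\E w(R)\le L .
\end{equation}

To prove stability we apply Hajek's drift theorem~\cite[Theorem~2.3]{Hajek82} to the system observed every $N$ slots. It gives the following criterion.

\begin{lemma}\label{lem:hajek}
Let $V$ be a function of the state with $c_1Z-c_2\le V\le Z$ for constants $c_1,c_2>0$, which changes by at most $3(A+n)$ in a slot with $A$ arrivals. Suppose there are $N$, $z_0$ and $\delta>0$ such that the conditional expectation of $V(t+N)-V(t)$, given the past, is at most $-\delta$ whenever $Z(t)>z_0$. Then the system is stable.
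\end{lemma}

\subsubsection*{Scheduling Algorithms}
We recall the algorithms of~\cite{PG19}. To run \textit{BF-S} on a server is to add the largest waiting job that fits, repeatedly, until none fits. To run \textit{BF-J} on a job is to place it in the fullest server where it fits, if there is one.

\begin{itemize}[leftmargin=4mm]
\item \textbf{BF-J/S.} New arrivals join the queue. BF-S is run on each server that has just had a departure, and BF-J is then run on each new arrival that is still waiting.

\item \textbf{VQS-BF.} The algorithm has an integer parameter $J\ge2$. As in~\cite[Theorem~4]{PG19}, we always require $2^{-J}\le u$, so no size is rounded. Sizes are divided into $2J$ types. Types $0$, $1$ and $2$ are the intervals $(2/3,1]$, $(1/2,2/3]$ and $(1/3,1/2]$. Let $Q_j$ be the number of waiting jobs of type $j$.

Whenever a server becomes empty, it selects an \textit{active configuration} $\mathbf k$ that maximizes $\sum_j k_jQ_j$ over a fixed list. Each configuration in the list has $k_1\le1$ and one other nonzero entry, which is at most $2^J$. Some have $k_1=1$. Exactly one involves type $0$, and it consists of a single job.

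In every slot, each server (i) takes the largest type-$1$ job that fits, if $k_1=1$; (ii) takes jobs of the other type $j$ in $\mathbf k$, each time the largest that fits, until it holds at least $k_j$ of them or none fits; and (iii) runs BF-S.
\end{itemize}

\section{Worst-Case Throughput of BF-J/S and VQS-BF}

\subsection{Blocking by Small Jobs}

In whatever order they visit the servers, both algorithms have the following two properties.
\begin{itemize}[leftmargin=10mm]
\item[(G1)] After scheduling, no waiting job fits in any server.
\item[(G2)] A server that has just had a departure never receives a job with size in $(1/3,1/2]$ at a moment when a larger waiting job from this interval would fit instead.
\end{itemize}
These properties alone limit the guarantee to $1/2$.

\begin{theorem}\label{thm:example}
Let $L\ge1$, $\mu\in(0,1)$ and $\epsilon\in(0,1/8)$. There are $u>0$, a size distribution with a density on $[u,1/2]$, and an arrival law satisfying \eqref{eq:regular}, such that $\rho\le(\frac12+4\epsilon)\rho^\star$ and every algorithm with properties (G1) and (G2) has
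\[
\liminf_{t\to\infty}\E Q(t)/t\ \ge\ \epsilon L\mu .
\]
This includes BF-J/S, and VQS-BF for every $J$ with $2^{-J}\le u$. For $L=1$ the arrivals are Poisson. For $L>1$ each slot receives either a Poisson batch or no jobs.
\end{theorem}

\begin{proof}
We give the construction here and the estimates in Appendix~\ref{pr:example}. There are three kinds of jobs, with sizes uniform on the intervals below.
\begin{center}
\begin{tabular}{lll}
\hline
Kind & Size & Workload\\
\hline
main & $[\frac12-0.7u,\ \frac12-0.6u]$ & $(1+2\epsilon)L$\\[1pt]
spoiler & $[\frac12-0.1u,\ \frac12]$ & $\epsilon\mu^2/2$\\[1pt]
tiny & $[u,\ 1.1u]$ & $\epsilon L/u$\\
\hline
\end{tabular}
\end{center}
Main jobs and spoilers are called \textit{medium}. For small $u$, any two medium jobs fit together and no three do. Moreover:
\begin{itemize}[leftmargin=10mm]
\item[(S1)] two main jobs and one tiny job fit together;
\item[(S2)] a spoiler, another medium job and a tiny job do not;
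\item[(S3)] two medium jobs and two tiny jobs do not.
\end{itemize}
Spoilers are rare and tiny jobs have little total volume. A scheduler that pairs the medium jobs therefore needs only about half of the capacity.

Now consider a server that holds two main jobs and a tiny job, and suppose both main jobs finish while a spoiler waits. By (G2) and (S2), the server admits at most one medium job, and tiny jobs enter the remaining space. By (S3), it cannot hold a second medium job until at most one tiny job remains. The mean time spent blocked grows without bound as $u\to0$, while the probability of becoming blocked stays bounded below. Each server thus serves little more than one medium job on average, which is too few for the main jobs.
\end{proof}

\begin{remark}
The proof of~\cite[Theorem~4]{PG19} asserts that a server keeps holding its active configuration while the corresponding queue is long, because it takes the largest jobs first. This fails for the configuration of two type-$2$ jobs in the situation just described. The server takes the spoiler first, and then no second job of type $2$ fits.
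\end{remark}

\subsection{Throughput Guarantee}

For BF-J/S, the matching lower bound is~\cite[Theorem~2]{PG19}: it is stable for $\rho<\rho^\star/2$ when job sizes have a positive minimum. For VQS-BF, a replacement for the refuted guarantee is needed.

\begin{theorem}\label{thm:half}
If $2^{-J}\le u$, then VQS-BF is stable whenever $\rho\,\E R<L/2$, and in particular whenever $\rho<\rho^\star/2$.
\end{theorem}

\begin{proof}
We adapt the argument of~\cite{PG19} for BF-J/S, showing that when the queue is long every server is more than half full most of the time. See Appendix~\ref{pr:half}.
\end{proof}

\begin{corollary}
For every $L\ge1$ and $\mu\in(0,1)$, the largest fraction guaranteed by BF-J/S is exactly $1/2$. The same holds for VQS-BF, with $J$ chosen for each distribution so that $2^{-J}\le u$. For $L=1$, both statements remain true if only Poisson arrivals are allowed.
\end{corollary}

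\section{Best-Fit with Sequential Departures}

\subsection{SBF (Sequential Best-Fit) Algorithm}

In each slot, SBF performs two steps.
\begin{itemize}[leftmargin=6mm]
\item[1)] Go through the jobs that have just finished, in any order. For each one, release its space and run BF-S on its server before releasing the next.
\item[2)] Admit the new arrivals one at a time, running BF-J on each.
\end{itemize}
SBF has no parameters and satisfies (G1). In continuous time, events occur one at a time anyway. There SBF is ordinary Best-Fit, which runs BF-S at each departure and BF-J at each arrival.

\subsection{Throughput Guarantee}

Call a size \textit{small} if it is at most $1/3$, \textit{medium} if it lies in $(1/3,1/2]$, and \textit{large} otherwise. The next definition describes what a server holds most of the time under SBF. Informally, $s$ is the smallest size with a long queue, and $C$ lists jobs of size at least $s$ in the server.

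\begin{definition}[Admissible pair]\label{def:adm}
Let $s\in(0,1]$ and let $C$ be a finite multiset of sizes in $[s,1]$. The pair $(s,C)$ is \emph{admissible} if
\begin{itemize}[leftmargin=8mm]
\item[(i)] $\vol(C)>1-s$, and
\item[(ii)] whenever $C$ has exactly two items and neither is large, both are medium.
\end{itemize}
\end{definition}

If $C$ has $i$ items then $\vol(C)\ge is$, and (i) gives
\begin{equation}\label{eq:items}
\vol(C)>i/(i+1).
\end{equation}

An admissible $C$ may still be a single item just above $1/2$. Such a server is only half full, but all smaller sizes then have short queues and keep up with their arrivals. This can be accounted for as follows. Suppose sizes up to $x$ have a long queue during a fraction $T(x)$ of the time. Then the jobs of size $x$ served during those periods represent only a fraction $T(x)$ of the demand for that size, so each should be counted $1/T(x)$ times. The next proposition shows that demand counted in this way needs at least $9/13$ of a server.

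\begin{proposition}\label{prop:pack}
Let $(s,C)$ be a random admissible pair that takes finitely many values, and let $T(x)=\Pp(s\le x)$. There is a dual feasible function $w$ such that
\begin{equation}\label{eq:pack}
\E\sum_{x\in C}\frac{w(x)}{T(x)}\ \ge\ \frac9{13}.
\end{equation}
\end{proposition}

\begin{proof}
Almost surely $T(x)>0$ for all $x\in C$, since $x\ge s$. Put $r=9/13$ and $\tau=T(1/3)$. Define $\kappa(C)=2$ if all items of $C$ are small. Define $\kappa(C)=1$ if $C$ consists of one item in $(1/3,2/3)$ and one or more small items. In all other cases put $\kappa(C)=0$. We try three functions in turn.

\smallskip\noindent\textbf{Step 1.} The function $w(x)=\one(x>1/2)$ is dual feasible. It satisfies \eqref{eq:pack} unless
\begin{equation}\label{eq:step1}
\Pp(C\text{ has a large item})<r ,
\end{equation}
so we assume \eqref{eq:step1}.

\smallskip\noindent\textbf{Step 2.} Let $w(x)=0$ for small $x$, let $w(x)=T(x)/2$ for medium $x$, and let $w(x)=1-w(1-x)$ for large $x$. This function is nondecreasing. It is dual feasible, because a feasible set has at most two items that are not small, and if one of them is a large $x$ then the other is at most $1-x$.

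A medium or large item contributes at least $1/2$ to the sum in \eqref{eq:pack}, and an item of size at least $2/3$ contributes at least $1$. So if $C$ has two or more items, the sum is at least $1-\kappa(C)/2$. If $C=\{x\}$, then $x$ is large and $1-x<s$. The sum is then at least $1-\frac12\one(s>1/3)T(s-)$. For an independent copy $s'$ of $s$, symmetry gives
\[
\E\big[\one(s>1/3)\,T(s-)\big]=\Pp(s>1/3,\ s'<s)\le(1-\tau^2)/2 .
\]
The left side of \eqref{eq:pack} is therefore at least $(3+\tau^2)/4-\E\kappa(C)/2$. We are done unless
\begin{equation}\label{eq:step2}
\E\kappa(C)>(3+13\tau^2)/26 ,
\end{equation}
so we assume \eqref{eq:step2}. In particular small items occur, and $\tau>0$.

\smallskip\noindent\textbf{Step 3.} We show that $w(x)=x$ now satisfies \eqref{eq:pack}. Write
\[
\nu(C)=\sum_{x\in C}\frac{x}{T(x)},\qquad d=\frac1\tau-1,\qquad B=\frac1{24}+\frac d8=\frac{3-2\tau}{24\tau},
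\]
\[
\xi=\E\Big(\frac23-\vol(C)\Big)^+=\int_{1/3}^{1/2}\Pp\big(\vol(C)\le 1-z\big)\,\mathrm dz .
\]
The integrand is at most $1-T(z)$ by Definition~\ref{def:adm}(i). It is also at most $r$, by \eqref{eq:items} and \eqref{eq:step1}. The first bound gives
\begin{equation}\label{eq:xi}
\xi\le(1-\tau)/6,\qquad 2\xi/r\le(1-\tau)/2 .
\end{equation}
For a medium $x$ with $T(x)>0$, split the integral at $x$. Since $\frac12-x\le rx$ and $2-T(x)\le 1/T(x)$,
\begin{equation}\label{eq:medium}
\xi\le r\Big(x-\frac13\Big)+\Big(\frac12-x\Big)\big(1-T(x)\big)\le r\Big(\frac{x}{T(x)}-\frac13\Big).
\end{equation}
For a small item $x$ we have $x/T(x)\ge(1+d)x$. We claim that
\begin{equation}\label{eq:local}
\nu(C)\ge\frac23-\Big(\frac23-\vol(C)\Big)^+ +\frac{2\xi}{r}\,\one(C\text{ has no large item})+B\kappa(C).
\end{equation}

\noindent\textit{Case 1: $\kappa=0$.} If $C$ has a large item, use $\nu(C)\ge\vol(C)$. Otherwise $C$ has at least two medium items, and \eqref{eq:medium} gives $\nu(C)\ge 2/3+2\xi/r$.

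\noindent\textit{Case 2: $\kappa=1$, with a large item $y<2/3$.} Let $z$ be the total size of the small items. Then $z\ge s$, so $z>(1-y)/2$. Hence $z>1/6$ and $y+z>3/4$, and $\nu(C)\ge 3/4+d/6\ge 2/3+B$.

\noindent\textit{Case 3: $\kappa=1$, with a medium item $y$.} By Definition~\ref{def:adm}(ii) there are at least two small items. Their total size $z$ is at least $2s$, so $z>2(1-y)/3$. Hence $z>1/3$ and $y+z>7/9$, and $\nu(C)\ge 7/9+d/3$. By \eqref{eq:xi} this suffices, because
\[
\frac79+\frac d3-\Big(\frac23+\frac{1-\tau}2+B\Big)=\frac{5}{24\tau}+\frac\tau2-\frac{23}{36}\ge\sqrt{\frac5{12}}-\frac{23}{36}>0 .
\]

\noindent\textit{Case 4: $\kappa=2$.} There are at least three items, so $\vol(C)>3/4$. Hence $\nu(C)\ge\frac34(1+d)=\frac23+2B+\frac d2$. This suffices by \eqref{eq:xi}, since $d\ge1-\tau$.

\smallskip
Take expectations in \eqref{eq:local}, and use \eqref{eq:step1}--\eqref{eq:xi} together with $2(1-r)/r=8/9$. We obtain
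\[
\E\nu(C)-\frac9{13}\ \ge\ -\frac1{39}-\frac{1-\tau}{54}+\frac{(3-2\tau)(3+13\tau^2)}{624\,\tau}
=(1-\tau)\Big(\frac{9/\tau+26\tau-13}{624}-\frac1{54}\Big).
\]
The right side is nonnegative, since $9/\tau+26\tau\ge2\sqrt{234}>30$ and $17/624>1/54$.
\end{proof}

\begin{theorem}\label{thm:seq}
Let $L\ge1$, let $F_R$ be any distribution on $[u,1]$ with $u>0$, and let $\rho<\frac9{13}\rho^\star$. Then SBF is stable in the slotted model of Section~\ref{sec:model}. Best-Fit is also stable in continuous time, with Poisson arrivals of rate $\lambda$ and i.i.d.\ exponential service times of mean $1/\mu$, independent of the sizes.
\end{theorem}

\begin{proof}
The full proof is in Appendix~\ref{pr:seq}. It has three parts.
\begin{itemize}[leftmargin=4mm]
\item By Proposition~\ref{prop:pack} and duality, there are weights on the sizes under which every admissible pair $(s,C)$ serves weight faster than jobs of size at least $s$ bring it in.
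\item The servers hold admissible pairs most of the time. Under SBF, a job that has many waiting jobs below it in size is always replaced by another such job. The number of these jobs in service is bounded, so states from which it can increase must be rare. This is the part that fails for BF-J/S.
\item A Lyapunov function that counts the weight of a size only when the queue up to that size is long then has negative drift.\qedhere
\end{itemize}
\end{proof}

\section{Discussion and Open Problems}

BF-J/S and SBF apply the same packing rule, and differ only in the order in which they handle the events of a slot. The worst-case fraction of the first is $1/2$, and that of the second is at least $9/13$. Shorter slots do not close this gap, because Theorem~\ref{thm:example} holds for every $\mu$. By~\cite[Proposition~2]{PG19}, no algorithm that rounds sizes up along a fixed finite partition guarantees more than $2/3$, so SBF has a better guarantee than all such algorithms.

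The exact worst-case fraction of SBF remains open. It is at most $9/10$, as the sizes used in~\cite[Section~VII]{PG19} show. Take one server and sizes $1/5$ and $1/2$, with workloads slightly above $2$ and $1$. Serving the sizes separately needs just over $9/10$ of the capacity. SBF keeps the configuration $\{1/5,1/5,1/2\}$ as long as both sizes are waiting, and with positive probability they wait forever.

Our examples have two restrictions. For several servers, they use batches to spread the tiny jobs over the cluster, and we do not know the worst case for Poisson arrivals and large $L$. They also need $u\to0$ as $\epsilon\to0$, so they do not determine the worst case for a fixed minimum size or a fixed $J$. Finally, it would be useful to extend Theorem~\ref{thm:seq} to general service times.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm:example}}\label{pr:example}

\noindent\textbf{The traffic.}
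Put $q=1$ if $L=1$, and $q=\epsilon\mu/2$ otherwise. Each slot receives a \textit{batch} with probability $q$, and no jobs otherwise. A batch contains independent Poisson numbers of main jobs, spoilers and tiny jobs, with means
\[
\frac{(1+2\epsilon)L\mu}{q},\qquad \frac{\epsilon\mu^3}{2q},\qquad \frac{\epsilon L\mu}{qu}.
\]
Equivalently, a batch is a Poisson number of jobs with i.i.d.\ sizes. Condition \eqref{eq:regular} holds, and the workloads are those in the table. We choose $u$ last, small and with $1/(2u)$ an integer.

Round medium jobs up to $1/2$ and tiny jobs up to $2u$. Serving these two sizes separately needs
\[
\frac{(1+2\epsilon)L}{2}+\frac{\epsilon\mu^2}{4}+2\epsilon L\le\Big(\frac12+4\epsilon\Big)L
\]
servers on average. Hence $\rho\le(\frac12+4\epsilon)\rho^\star$.

Let $h=\lfloor\epsilon\mu/(2u)\rfloor$. Then $1.1uh<1/2$, and $h\to\infty$ as $u\to0$. Call a batch \textit{big} if it contains at least $(L-1)/u+h$ tiny jobs. This threshold is at most half of the mean number of tiny jobs in a batch. For small $u$, therefore, $h\ge2$ and a batch is big with probability at least $1/2$.

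Fix a server. Call it \textit{open} if it holds at most one tiny job, and \textit{heavy} if it holds at least $h$. An open server holds at most three jobs. We will use the following observation.

\begin{itemize}[leftmargin=8mm]
\item[($*$)] After scheduling in a slot with a big batch, the server is heavy if it holds at most one medium job, and it holds a tiny job if it holds two main jobs.
\end{itemize}
Otherwise the server would hold fewer than $h$ tiny jobs and have room for any further one. By (G1), no tiny job would be waiting. The system would then contain fewer than $(L-1)/u+h$ tiny jobs, which is impossible.

We show that the server is open at most an $\epsilon$ fraction of the time. Call $t$ a \textit{closing time} if the server is open at $t$ and heavy at $t+1$. Let $X_N$ be the expected number of closing times $t<N$.

\smallskip\noindent\textbf{Closing times are rare.}
Fix an integer $D$. If $u$ is small enough, then among any $h$ jobs in service at least two stay for $D$ more slots with probability at least $1/2$. So, with conditional probability at least $1/2$, a closing time $t$ is followed by $D$ slots in which the server is not open. Closing times with this property are more than $D$ apart. Hence
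\begin{equation}\label{eq:closing}
X_N\le 2(N/D+1).
\end{equation}

\smallskip\noindent\textbf{Open times with a waiting spoiler.}
Let $O_N^1$ be the expected number of such times $t<N$. At such a time the server is nonempty by (G1), and all its jobs finish with probability at least $\mu^3$. Suppose they do, and that no spoiler enters service anywhere in slot $t+1$. Then a spoiler waits throughout that slot.

If the server receives a main job, then by (G2) the spoiler did not fit when the first one was placed. If it receives none, then by (G1) the spoiler does not fit at the end. In both cases the server has received tiny jobs of total size above $1/2$, so $t$ is a closing time. Since $\epsilon\mu^3/2$ spoilers arrive per slot on average,
\begin{equation}\label{eq:open1}
\mu^3O_N^1\le X_N+(N+1)\,\epsilon\mu^3/2 .
\end{equation}

\smallskip\noindent\textbf{Open times with no waiting spoiler.}
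Let $O_N^0$ be the expected number of such times $t<N$. Given such a time, consider two events.
\begin{itemize}[leftmargin=6mm]
\item[1)] All jobs in the server finish, and slot $t+1$ receives a big batch with no spoiler. By ($*$) and (S3), either $t$ is a closing time, or at time $t+1$ the server holds exactly two main jobs and one tiny job.
\item[2)] In the latter case, both main jobs finish, the tiny job stays, and slot $t+2$ receives a big batch with at least $2L$ spoilers.
\end{itemize}
Suppose that after the second event the server holds two medium jobs. Both are main jobs, by (S2). When the first was placed, the free space was at least $1/2$. A spoiler was waiting at that moment, since the other servers hold at most $2(L-1)$ medium jobs. This contradicts (G2). So the server holds at most one medium job, and $t+1$ is a closing time by ($*$).

Let $S$ be the number of spoilers in a batch. We have shown that $t$ or $t+1$ is a closing time with conditional probability at least
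\[
c=\mu^5(1-\mu)\,(q/2)^2\,\Pp(S=0)\,\Pp(S\ge2L)>0 ,
\]
and $c$ does not depend on $u$. Hence
\begin{equation}\label{eq:open0}
c\,O_N^0\le 2X_{N+1}.
\end{equation}

\smallskip\noindent\textbf{Conclusion.}
By \eqref{eq:closing}--\eqref{eq:open0},
\[
\limsup_{N\to\infty}\frac{O_N^0+O_N^1}{N}\le\frac\epsilon2+\frac2D\Big(\frac1{\mu^3}+\frac2c\Big).
\]
Choose $D$ so that the right side is at most $\epsilon$, and then choose $u$. By (S3), a server that is not open holds at most one medium job. The long-run expected departure rate of main jobs is therefore at most $(1+\epsilon)L\mu$. Their arrival rate is $(1+2\epsilon)L\mu$, and the theorem follows.\hfill$\square$

\begin{remark}
For $L=1$ and fixed $\mu$, it is enough to take $u$ of order $\epsilon/\log(1/\epsilon)$. By (S3) and ($*$), a heavy server stays heavy for another slot if two of its tiny jobs stay and the batch is big. This fails with probability $e^{-\Omega(h)}$. Also $c=\Omega(\epsilon^2)$, so $D=O(\epsilon^{-3})$, and \eqref{eq:closing} holds for some $h=O(\log(1/\epsilon))$.
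\end{remark}

\subsection{Proof of Theorem~\ref{thm:half}}\label{pr:half}

Let $V$ be the total size of the jobs in the system. Its drift in one slot is $\mu$ times the difference between $\rho\,\E R$ and the total size in service. Choose $\eta>0$ with $\rho\,\E R<(1-2\eta)L/2$, and an integer $N\ge(\mu^{-n}+1)/\eta$. Consider a window of $N$ slots that starts with $Q$ waiting jobs. By Lemma~\ref{lem:hajek}, it suffices to show that for large $Q$ each server is at most half full in at most $2\eta N$ of these slots, in expectation. Note that at most $nN$ jobs enter service during the window.

Suppose first that more than $nN$ of the waiting jobs have size at most $1/2$. One of them waits throughout, so by (G1) every server is always more than half full.

Suppose now that at most $nN$ of them do. With probability at least $1-\eta$, at most $\lambda N/\eta$ jobs arrive in the window. On this event, the types $j\ge2$ contribute at most $2^J(nN+\lambda N/\eta)$ to the weight of any configuration, while $\max(Q_0,Q_1)\ge Q/2-nN$ throughout. If $Q$ is large, every configuration selected in the window therefore has $k_j=1$ for some $j\in\{0,1\}$ with $Q_j>nN+1$.

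After such a selection, the empty server first takes the largest waiting job of type $j$. Call the other waiting jobs of type $j$ the \textit{reserve}. The reserve is not exhausted during the window. Until its next selection, the server always holds a type-$j$ job at least as large as every job still in the reserve. Indeed, when this job finishes, every reserve job fits, and the first action of the server is to take the largest type-$j$ job that fits.

On the above event, each server is thus more than half full from the first time it empties until the window ends. A server empties in each slot with probability at least $\mu^n$. The expected number of slots in which it is at most half full is therefore at most $\eta N+\mu^{-n}+1\le2\eta N$. The last assertion of the theorem follows from \eqref{eq:dff} with $w(x)=x$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:seq}}\label{pr:seq}

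We use only the following facts about a slot, conditionally on the past. The arrivals have a fixed law, with mean $\lambda$ and an exponential moment. Each job in service finishes with probability $\mu$. For each job in service, its departure is the \textit{only} event of the slot with probability at least some $p>0$. In the slotted model we can take $p=\Pp(A=0)\mu(1-\mu)^n$.

The continuous-time system, uniformized at rate $\lambda+n\mu$, has the same three properties, with $\lambda$ and $\mu$ both divided by this rate. Inequality \eqref{eq:dff} and Lemma~\ref{lem:hajek} apply to it unchanged. The number of its steps up to a given time is independent of the uniformized chain, so a uniform bound on $\E Z$ carries over to continuous time. One proof therefore covers both models.

\smallskip\noindent\textbf{Part 1: weights.}
Given a grid $a_1<\dots<a_g$ with $R\le a_g$ almost surely, let $\hat x$ be the least grid point that is at least $x$, and let $\rho_j=\rho\,\Pp(\hat R=a_j)$. The grid is used only in the analysis.

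\begin{lemma}\label{lem:weights}
There are a grid, positive weights $v_1,\dots,v_g$ with sum one, and $\delta>0$ with the following property. Let $(s,C)$ be admissible, where $s$ is a grid point and $C$ consists of at most $n$ grid points. If $C_j$ is the multiplicity of $a_j$ in $C$, then
\begin{equation}\label{eq:weights}
L\sum_j v_jC_j\ \ge\ \sum_{j:\,a_j\ge s}v_j\rho_j+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $G$ with $\rho L/\rho^\star+\rho/G<9L/13$. Take as grid the distinct values among the quantiles $F_R^{-1}(i/G)$, $i=1,\dots,G$. For dual feasible $w$, monotonicity gives
\[
\E w(\hat R)\le\frac1G\sum_{i=1}^G w\big(F_R^{-1}(i/G)\big)\le\E w(R)+\frac1G .
\]
Together with \eqref{eq:dff}, this yields
\begin{equation}\label{eq:rounded}
\sum_j\rho_jw(a_j)<9L/13 .
\end{equation}

There are finitely many pairs $(s,C)$ as in the lemma. Suppose no probability vector $v$ makes $\sum_jv_j\big(LC_j-\rho_j\one(a_j\ge s)\big)$ positive for all of them. By the minimax theorem, there is then a random pair $(s,C)$ with $L\,\E C_j\le\rho_j\Pp(s\le a_j)$ for every $j$. The function $w$ of Proposition~\ref{prop:pack} satisfies
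\[
\sum_j\rho_jw(a_j)\ge L\,\E\sum_{x\in C}\frac{w(x)}{T(x)}\ge\frac{9L}{13},
\]
which contradicts \eqref{eq:rounded}. So such a vector $v$ exists, and a small perturbation makes its entries positive.
\end{proof}

Fix this grid. Let $Z_j$ be the number of jobs in the system with rounded size $a_j$, and let $Y_j=Z_1+\dots+Z_j$. Put
\begin{equation}\label{eq:eps}
c=3\,\E(A+n)^2,\qquad \epsilon=\frac{\mu\delta}{4(\lambda+c)+2\mu\delta}.
\end{equation}

\smallskip\noindent\textbf{Part 2: what the servers hold.}
From now on, a \textit{departure} includes the run of BF-S that follows it. Let $Q(a,y]$ be the number of waiting jobs with size in $(a,y]$, which is zero if $y\le a$. For $a\in\{0,1/3\}$ and $H\ge1$, define
\[
\Phi_{a,H}=\sum_{y\text{ in service}}\min\{1,\ Q(a,y]/H\}\ \in[0,n].
\]

An arrival cannot decrease $\Phi_{a,H}$. Suppose a job of size $y$ departs and $Q(a,y]>0$. The first job $y'$ to enter is the largest that fits, so it is at least as large as every waiting job in $(a,y]$. Thus $Q(a,y']\ge Q(a,y]$ before the departure. At most $n$ jobs leave the queue, so the departure decreases $\Phi_{a,H}$ by at most $n^2/H$. A whole slot decreases it by at most $n^3/H$.

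For $m\ge1$, let $H_m=\lceil 12\,m\,n^3(2/p)^m/\epsilon\rceil$. Call a state \textit{$m$-improvable} if some sequence of at most $m$ departures, with no arrivals, increases $\Phi_{0,H_m}$ or $\Phi_{1/3,H_m}$ by at least $1/2$.

\begin{lemma}\label{lem:rare}
Let $N\ge H_m$. From any initial state, the expected number of the first $N$ slots in which the state is $m$-improvable is at most $\epsilon2^{-m}N$.
\end{lemma}

\begin{proof}
Over $N+m\le2N$ slots, the positive increments of each of the two potentials sum to at most $n+2Nn^3/H_m\le3Nn^3/H_m$. From an $m$-improvable state, the following slots carry out the improving sequence with probability at least $p^m$. In that case the positive increments over the next $m$ slots sum to at least $1/2$. Each increment is counted for at most $m$ starting times. So the expected number $I$ in the lemma satisfies $Ip^m/2\le 6mNn^3/H_m$.
\end{proof}

\begin{lemma}\label{lem:structure}
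For every integer $K\ge1$ there is an integer $K^*\ge2K$ with the following property. Consider a state satisfying (G1) in which $Y_g>K$ and no $Y_j$ lies in $(K,K^*)$, and which is not $m$-improvable for any $m\le K^*$. Let $s=\min\{a_j:Y_j>K\}$. Then every server contains a set of jobs whose rounded sizes form a multiset $C$ with $(s,C)$ admissible.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of counterexample states with $K^*\to\infty$, and we may assume that $s$ and the offending server are the same in all of them. Jobs, intervals and sequences of departures below are chosen in each of these states, and we suppress the index.

Call an interval of sizes \textit{crowded} if the number of waiting jobs in it tends to infinity, and \textit{sparse} if this number is bounded. The argument examines finitely many intervals. We pass to a subsequence whenever needed, so that each of them is crowded or sparse and each case distinction has one outcome. The interval $(0,s]$ is crowded, since it contains at least $K^*-n$ waiting jobs.

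A \textit{move} is a sequence of departures from the offending server, of bounded length and with no arrivals. Moves preserve (G1) and do not change whether an interval is crowded. For $a\in\{0,1/3\}$, call a job of size $y$ \textit{$a$-anchored} if $(a,y]$ is crowded. We use two facts.

\begin{itemize}[leftmargin=10mm]
\item[(F1)] If BF-S faces free space $f$ and $(a,f]$ is crowded, the next job to enter is $a$-anchored.
\item[(F2)] No move changes the number of $a$-anchored jobs in the server.
\end{itemize}

Fact (F1) holds because the job that enters is the largest waiting job in $(a,f]$. It implies that a departing $a$-anchored job is replaced by another, so their number cannot decrease. Suppose a move increases it. Let $b$ bound $Q(a,y]$ over the jobs $y$ initially in service that are not $a$-anchored. Fix $m$ at least the length of the move, with $H_m\ge2nb$. Far enough along the sequence, every $a$-anchored job contributes exactly $1$ to $\Phi_{a,H_m}$, before and after the move. The other jobs initially contribute at most $1/2$ in total. These states are therefore $m$-improvable, which contradicts $K^*\to\infty$. This proves (F2). Since moves can be concatenated, (F2) also holds from any state reached by a move.

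\smallskip\noindent\textit{Claim.} In any state reached by a move, let $\mathcal A$ be the set of $0$-anchored jobs in the server. Then $(0,1-\vol(\mathcal A)]$ is sparse, and a further move leaves exactly $\mathcal A$ in the server.

\smallskip
To prove this, take a minimal set $\mathcal D\supseteq\mathcal A$ of jobs in the server such that $(0,1-\vol(\mathcal D)]$ is sparse. One exists, because the set of all jobs in the server qualifies by (G1). Let jobs outside $\mathcal D$ depart until none is left. Every job that enters meanwhile comes from this sparse interval, so this is a move. Suppose that there is a job $y\in\mathcal D\setminus\mathcal A$, and let it depart next. The free space becomes $f=1-\vol(\mathcal D\setminus\{y\})$, and $(0,f]$ is crowded by minimality. By (F1) a $0$-anchored job enters, which contradicts (F2). Hence $\mathcal D=\mathcal A$, and the claim follows.

\smallskip
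Now take $\mathcal A$ in the initial state, and let $C$ consist of its rounded sizes. If $y\in\mathcal A$ and $\hat y=a_j$, then $Y_j\to\infty$, so $\hat y\ge s$. Since $(0,s]$ is crowded and $(0,1-\vol(\mathcal A)]$ is sparse, eventually $\vol(C)\ge\vol(\mathcal A)>1-s$. Thus only condition (ii) of Definition~\ref{def:adm} can fail. In that case $\mathcal A=\{x,y\}$ with $x\le1/3$ and $y\le1/2$. By the claim, we may assume that the server holds only $x$ and $y$.

\smallskip\noindent\textit{Case 1: $(1/3,1-x]$ is crowded.}
If $y$ departs, a $\frac13$-anchored job enters by (F1). By (F2), $y$ must itself be $\frac13$-anchored. As $y\le1-y$, the interval $(1/3,1-y]$ is then crowded. So if $x$ departs instead, a $\frac13$-anchored job enters. But $x$ is not $\frac13$-anchored, which contradicts (F2).

\smallskip\noindent\textit{Case 2: $(1/3,1-x]$ is sparse.}
Keep $x$ in the server, and call the other job its partner. Let the partner depart. The first job to enter is $0$-anchored by (F1), and by (F2) no other entering job is. By the claim, a move leaves only $x$ and this new partner. As long as some job waits in $(1/3,1-x]$, the new partner comes from that interval. After a bounded number of repetitions, no such job is waiting.

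Let the partner depart once more. The free space is $1-x\ge2/3$, and the first job to enter has size at most $1/3$. It leaves free space at least $1/3\ge x$. Since $(0,x]$ is crowded, (F1) shows that this job and the next one to enter are both $0$-anchored. The server now holds at least three $0$-anchored jobs, which contradicts (F2).
\end{proof}

\smallskip\noindent\textbf{Part 3: drift.}
Choose an integer $M$ with
\begin{equation}\label{eq:M}
\frac{\mu(\delta+\rho)g+c}{M}\le\frac{\mu\delta}2 .
\end{equation}
Let $K_1=1$, and for $i=1,\dots,M$ let $K_{i+1}$ be the number $K^*$ of Lemma~\ref{lem:structure} for $K=K_i$. Define
\[
\psi_i(z)=\min\big\{1,(z/K_i-1)^+\big\},\qquad \psi=\frac1M\sum_{i=1}^M\psi_i,\qquad V=\sum_{j=1}^g v_jZ_j\,\psi(Y_j).
\]
The intervals $(K_i,2K_i)$ are disjoint, so $0\le\psi'(z)\le1/M$ and $z\psi'(z)\le2/M$ wherever the derivative exists. Also $\sum_jv_jZ_j-2K_M\le V\le Z$.

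Let $\Delta$ be the change of $(Z_1,\dots,Z_g)$ in one slot. Its $\ell_1$-norm satisfies $\|\Delta\|\le A+n$. Differentiate $V$ along the segment between the two states. Since $Z_j\le Y_j$, the terms containing $\psi'$ total at most $2\|\Delta\|/M$ in absolute value. Along the segment, each $\psi(Y_j)$ changes by at most $\|\Delta\|/M$. The change $\Delta V$ of $V$ therefore satisfies
\[
|\Delta V|\le3\|\Delta\|,\qquad \Delta V\le\sum_jv_j\psi(Y_j)\Delta_j+\frac{3\|\Delta\|^2}{M}.
\]
Let $b_j$ be the number of jobs in service with rounded size $a_j$. Conditionally on the past, $\E\Delta_j=\mu(\rho_j-b_j)$, so
\begin{equation}\label{eq:drift}
\E\,\Delta V\le\frac\mu M\sum_{i=1}^M\Gamma_i+\frac cM,\qquad\text{where}\quad \Gamma_i=\sum_jv_j\psi_i(Y_j)(\rho_j-b_j).
\end{equation}
We always have $\Gamma_i\le\rho$, so the drift is at most $\lambda+c$ in every state.

Call a state \textit{good} if $Z>K_M$ and it is not $m$-improvable for any $m\le K_{M+1}$. In a good state, consider an index $i$ such that no $Y_j$ lies in $(K_i,K_{i+1})$. All but at most $g$ indices have this property. With $s=\min\{a_j:Y_j>K_i\}$, we have $\psi_i(Y_j)=\one(a_j\ge s)$. By Lemma~\ref{lem:structure}, each server contains a multiset $C$ of rounded sizes with $(s,C)$ admissible. Averaging \eqref{eq:weights} over the servers gives $\Gamma_i\le-\delta$. By \eqref{eq:M} and \eqref{eq:drift}, the drift in a good state is at most $-\mu\delta/2$.

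Finally, let $N=H_{K_{M+1}}$ and suppose $Z(t)>K_M+nN$. Then $Z>K_M$ throughout the next $N$ slots. By Lemma~\ref{lem:rare}, summed over $m\le K_{M+1}$, the expected number of these slots in which the state is not good is at most $\epsilon N$. By \eqref{eq:eps}, conditionally on the past,
\[
\E\big[V(t+N)-V(t)\big]\le-\frac{N\mu\delta}2+\epsilon N\Big(\lambda+c+\frac{\mu\delta}2\Big)=-\frac{N\mu\delta}4 .
\]
Lemma~\ref{lem:hajek} now gives stability.\hfill$\square$

\end{document}
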